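# Limits to Closed Form Laws and Likelihoods for Ornstein Uhlenbeck-Gamma and Related BNS Stochastic Volatility Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihoods of the stochastic volatility models of Barndorff-Nielsen and Shephard (BNS) are generally described as intractable. For the Gamma driven model, OU-Γ, James (2006) expressed the density of the key Dirichlet process mean through dilogarithms when its total mass is one, and anticipated an explicit stationary density. We determine how far such formulae extend. We say that a function has a *closed form* if it satisfies an algebraic differential equation. This covers all finite expressions in elementary, dilogarithm, Bessel and hypergeometric functions and their indefinite integrals. The Dirichlet mean has a closed form density if and only if its total mass is an integer. The stationary, transition and integrated variance densities of the OU-Γ model never have one. In the absence of leverage, neither does its likelihood, viewed as a function of the last return, for any sample size, nor the put price as a function of the strike. The last two results also hold for the Γ-OU model, provided the earlier centred returns are nonzero. The main tool is a criterion that reads the absence of a closed form from two singularities of a moment generating function.

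*Keywords and phrases.* Differential transcendence, dilogarithm function, Dirichlet process, monodromy, Ornstein-Uhlenbeck process, stochastic volatility.

## 1 Introduction

In the model of Barndorff-Nielsen and Shephard (2001), a log price $x^*$ and its instantaneous variance $v$ evolve according to
$$dx^*(t)=(\mu+\beta v(t))\,dt+v^{1/2}(t)\,dB(t),\qquad dv(t)=-\lambda v(t)\,dt+dZ(\lambda t).$$
Here $\lambda>0$, and the Brownian motion $B$, the subordinator $Z$ and $v(0)$ are independent. Let $X_1,\dots,X_n$ be the returns over consecutive periods of length $\Delta$, let $\tau_j$ be the integral of $v$ over period $j$, and put $A_j=X_j-\mu\Delta$. The likelihood is
$$\mathscr L(\mathbf X)=e^{\beta\sum_jA_j}\,\mathbb E\prod_{j=1}^n\phi(A_j,\tau_j),\qquad \phi(A,\tau)=\frac{e^{-A^2/(2\tau)-\beta^2\tau/2}}{\sqrt{2\pi\tau}}.\tag{1.1}$$
With $a=\lambda\Delta$, the law of the $\tau_j$ is governed by $v(0)$ and the pair
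$$(Z(a),Y),\qquad Y=\int_0^ae^{-(a-y)}Z(dy).\tag{1.2}$$

Two choices of $Z$ will concern us. In the *OU-Γ* model, $Z$ is a Gamma process with Lévy density $\theta y^{-1}e^{-y}$. In the *Γ-OU* model, it is compound Poisson with Lévy density $\nu e^{-y}$. The parameters $\theta$ and $\nu$ are positive.

For the OU-Γ model, James (2006) showed that (1.2) is distributed as $(T_{\theta a},T_{\theta a}M_{\theta a})$. Here $T_{\theta a}$ is a Gamma variable, and $M_{\theta a}$ is an independent Dirichlet process mean with total mass $\theta a$ and base distribution function
$$F_a(y)=1+a^{-1}\log y,\qquad e^{-a}\le y\le1.$$
Using the work of Cifarelli and Regazzini (1990), he wrote the density of $M_{\theta a}$ in dilogarithms when $\theta a=1$. After his Proposition 3.2 he expressed the belief that the inverse tangent integral and Clausen's function would lead to an explicit stationary density too.

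Later work has supplied exact samplers; see Devroye and James (2011), James, Kim and Zhang (2013) and Qu, Dassios and Zhao (2021). James, Lijoi and Prünster (2008) give further integral formulae for Dirichlet means. For the Γ-OU model, likelihoods are handled by simulation (Roberts, Papaspiliopoulos and Dellaportas 2004) and option prices by transform inversion (Nicolato and Venardos 2003). To our knowledge, it has not been shown that any of the missing formulae fails to exist.

### 1.1 Proposal and outline

We say that an analytic function $f$ has a *closed form* if it is differentially algebraic, that is, if
$$P[f]:=P(x,f,f',\dots,f^{(N)})=0$$
for some nonzero complex polynomial $P$. This class contains the algebraic and elementary functions, polylogarithms, Clausen's function, and the Bessel and hypergeometric functions. It is closed under arithmetic, composition, inversion, differentiation and indefinite integration; see Rubel (1989). Hölder (1887) showed that it does not contain $\Gamma(x)$.

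We prove the following, for all parameter values.

1. The density of $M_{\theta a}$ has a closed form if and only if $\theta a$ is an integer (Section 3).
2. The stationary, transition and integrated variance densities of the OU-Γ model have no closed form (Section 5).
3. Let $v(0)$ be stationary or a positive constant. In both models and for every $n$, the likelihood (1.1) has no closed form as a function of $X_n$. For Γ-OU we assume $A_1,\dots,A_{n-1}\neq0$ (Section 6).

Section 4 contains the criterion behind the last two results. Section 7 treats superpositions and shows that some hypotheses are needed.

The closest probabilistic work we know is Bousquet-Mélou et al. (2021), which decides when the Laplace transform of stationary reflected Brownian motion in a wedge is differentially algebraic. In Section 5, by contrast, the transforms do have closed forms, and the obstruction arises on inverting them.

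Our methods adapt known ideas. Monodromy as an obstruction to formulae is the subject of Khovanskii (2014), and the paths in Section 3 are versions of Pochhammer's double loop. That a Stokes jump solves the linearized equation comes from Écalle's (1981–85) alien calculus. That formal monodromy preserves differential relations is familiar from Ramis's density theorem; see van der Put and Singer (2003). We prove directly the versions that we use.

**Remark 1.** Our notion of closed form does not cover general infinite series, or definite integrals depending on a parameter. The results say that certain integrals cannot be evaluated in finite terms. They do not bound the cost of numerical evaluation.

## 2 Preliminaries

Throughout, $q=e^{-a}$, and powers and logarithms are principal. To continue a function *upward* across a real interval means to continue it analytically from the lower half-plane. A scale parameter in $Z$ only rescales the variables and $\beta$, so we omit it.

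### 2.1 Some preliminary OU results

Write $v_j=v(j\Delta)$. There are iid copies $(Z_j,Y_j)$ of (1.2), independent of $v(0)$, such that
$$v_j=qv_{j-1}+Y_j,\qquad \lambda\tau_j=(1-q)v_{j-1}+Z_j-Y_j.\tag{2.1}$$
The function $K(t)=\log\mathbb Ee^{tZ(1)}$ equals $-\theta\log(1-t)$ for OU-Γ and $\nu t/(1-t)$ for Γ-OU. We have
$$\Lambda(t,z):=\log\mathbb Ee^{t(Z(a)-Y)+zY}=\int_q^1K(t(1-u)+zu)\frac{du}u .$$
The stationary moment generating functions are $e^{\theta Li_2(t)}$ and $(1-t)^{-\nu}$ respectively. See Barndorff-Nielsen and Shephard (2003) and James (2006).

The dilogarithm $Li_2(t)=-\int_0^1\log(1-tu)\,du/u$ is holomorphic off $[1,\infty)$. Its continuation upward across the cut is
$$Li_2(t)-2\pi i\log t.\tag{2.2}$$
Moreover $Li_2(t)=-\frac12\log^2(-t)+O(1)$ as $|t|\to\infty$. Hence $e^{\theta Li_2(t)}$ is bounded and decays faster than any power of $|t|$. In particular, the stationary OU-Γ law has negative moments of all orders.

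**Proposition 2.1.** *Let $c=e^a-1$.*

(i) *In the OU-Γ model,*
$$\Lambda(0,t)=\theta[Li_2(t)-Li_2(qt)],\qquad \Lambda(t,0)=\theta[Li_2(c(t-1))-Li_2(-c)-Li_2((1-q)t)].$$
*Their exponentials are bounded on the planes slit along $[1,\infty)$ and $[1/(1-q),\infty)$ respectively.*

(ii) *In the Γ-OU model,*
$$\Lambda(t,z)=\frac{\nu}{1-t}\big[a+\log(1-(1-q)t-qz)-\log(1-z)\big]-\nu a .$$

(iii) *In both models $e^{\Lambda(t,0)}$ is holomorphic off $[1/(1-q),\infty)$. Continuing it upward across the cut multiplies it by*
$$w_*(t)=\Big(\frac{t-1}{qt}\Big)^{-2\pi i\theta}\ \text{ for OU-}\Gamma,\qquad w_*(t)=e^{2\pi i\nu/(1-t)}\ \text{ for }\Gamma\text{-OU}.$$

*Proof.* The first formula in (i) is immediate. For the second, the substitution $y=u/(1-u)$ gives
$$\Lambda(t,0)+\theta Li_2((1-q)t)=-\theta\int_0^{1-q}\frac{\log(1-tu)}{u(1-u)}\,du=-\theta\int_0^c\log\frac{1-(t-1)y}{1+y}\,\frac{dy}y .$$
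If $U$ is a bounded variable with bounded density, then $\mathbb E\log|1-tU|$ is bounded below on $\mathbb C$. This is clear for small $t$, and otherwise the expectation equals $\log|t|+\mathbb E\log|t^{-1}-U|$. The boundedness in (i) follows.

For (ii), put $\ell(u)=1-t(1-u)-zu$ and integrate the identity $(u\ell)^{-1}=(1-t)^{-1}(u^{-1}-\ell'/\ell)$. When $z=0$ the singularity at $t=1$ is removable. Part (iii) follows from (i), (ii) and (2.2). ∎

### 2.2 Some points about algebraic differential equations

Let $\partial_jP$ denote the derivative of $P$ in the variable standing for $f^{(j)}$, and let $D=d/dx$. The linearization of $P$ at $f$ is the operator $P'[f]=\sum_j(\partial_jP)[f]D^j$.

**Lemma 2.1.** *If $f$ has a closed form, then $P$ can be chosen with $P[f]=0$ and $P'[f]\ne0$. The analytic solutions of $P'[f]h=0$ then form a finite-dimensional space.*

*Proof.* Choose $P$ of least total degree in $f,f',\dots$. This degree is positive, so some $\partial_jP$ is a nonzero polynomial of smaller degree, and it cannot vanish identically at $f$. A nonzero linear equation with analytic coefficients on a connected set has a finite-dimensional space of analytic solutions. ∎

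### 2.3 Connection to Cifarelli and Regazzini distribution theory

Let $H$ be a nonatomic probability measure on $[b_0,b_1]$ with distribution function $F$. Let $M_{\kappa H}$ be the mean of a Dirichlet process with shape $\kappa H$. For every $\kappa>0$, its distribution function is
$$G(x)=\frac1\pi\int_{b_0}^x(x-t)^{\kappa-1}\sin(\pi\kappa F(t))\,g(t)\,dt,\qquad g(t)=e^{-\kappa\int\log|t-y|H(dy)}.\tag{2.3}$$
This is due to Cifarelli and Regazzini (1990); see also James, Lijoi and Prünster (2008, eq. (10)).

## 3 Laws of the Dirichlet means

**Theorem 3.1.** *Let $H$ be nonatomic, and suppose that the restriction of $F$ to $[b_0,b_1]$ extends holomorphically to a neighbourhood of this closed interval. If $\kappa$ is not an integer, then the density of $M_{\kappa H}$ is analytic on $(b_0,b_1)$ and has no closed form.*

*Proof.* Let $\mathscr D$ be a convex open neighbourhood of $[b_0,b_1]$ on which $F$ is holomorphic. Integration by parts gives
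$$g(t)=(t-b_0)^{-\kappa F(t)}(b_1-t)^{-\kappa(1-F(t))}\exp\Big(\kappa\int_{b_0}^{b_1}\frac{F(y)-F(t)}{y-t}\,dy\Big).\tag{3.1}$$
The last factor is holomorphic on $\mathscr D$. Let $C$ be a positively oriented convex contour in $\mathscr D$ around $[b_0,b_1]$. For $p$ holomorphic on $\mathscr D$, define
$$G_p(x)=\frac1\pi\int_{b_0}^x(x-t)^{\kappa-1}\sin(\pi\kappa F)\,gp\,dt,\qquad \bar G_p(x)=\frac1\pi\int_x^{b_1}(t-x)^{\kappa-1}\sin(\pi\kappa(1-F))\,gp\,dt,$$
$$h_p(x)=\frac1{2\pi i}\oint_C\frac{p(t)E_x(t)}{t-x}\,dt,\qquad E_x(t)=\exp\Big(\kappa\int\log\frac{t-x}{t-y}\,H(dy)\Big).$$
Then $G=G_1$, and $h_p$ is holomorphic inside $C$.

For $x\in(b_0,b_1)$, the function $E_x$ is holomorphic and zero-free off $[b_0,b_1]$, with $E_x(\infty)=1$. The upper and lower boundary values of $E_x(t)/(t-x)$ are
$$-(x-t)^{\kappa-1}g\,e^{\pm i\pi\kappa F}\quad(t<x),\qquad (t-x)^{\kappa-1}g\,e^{\mp i\pi\kappa(1-F)}\quad(t>x).$$
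Since $H$ has a bounded density, this function is $O(|t-x|^{\kappa-1})$. Collapsing $C$ onto the interval therefore gives
$$G_p+\bar G_p=h_p.\tag{3.2}$$

*Step 1: the map $p\mapsto h_p$ is injective.* Suppose $h_p=0$ and fix $x\in(b_0,b_1)$. For $l\geq0$,
$$h_p^{(l)}(x)=\frac{(1-\kappa)(2-\kappa)\cdots(l-\kappa)}{2\pi i}\oint_C\frac{p(t)E_x(t)}{(t-x)^{l+1}}\,dt.$$
As $\kappa$ is not an integer, all these integrals vanish. Thus $\oint_Cp(t)E_x(t)(t-z)^{-1}dt=0$ for $z$ inside $C$. Take a second contour $C'$ around the interval, inside $C$. For $z$ between the two contours, Cauchy's formula gives
$$p(z)E_x(z)=-\frac1{2\pi i}\oint_{C'}\frac{p(t)E_x(t)}{t-z}\,dt.$$
The right side is holomorphic outside $C'$ and vanishes at infinity. So $p$ extends to an entire function that vanishes at infinity, and $p=0$.

*Step 2: continuation around the endpoints.* Let $R$ and $S$ denote continuation along small counterclockwise loops around $b_0$ and $b_1$. Put $u_0=e^{2\pi i\kappa(1-F)}$ and $u_1=e^{2\pi i\kappa F}$. We have
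$$G_p(x)=\frac{(x-b_0)^\kappa}\pi\int_0^1(1-y)^{\kappa-1}\big[\sin(\pi\kappa F)\,gp\big](b_0+y(x-b_0))\,dy.$$
By (3.1) and $F(b_0)=0$, this is analytic on $(b_0,b_1)$ and continues around $b_0$. The loop multiplies the prefactor by $e^{2\pi i\kappa}$ and $g$ by $e^{-2\pi i\kappa F}$. Hence $RG_p=G_{u_0p}$. Symmetrically, $S\bar G_p=\bar G_{u_1p}$.

Write $(p,\tilde p)$ for $G_p+h_{\tilde p}$. By (3.2),
$$R^{\pm1}(p,\tilde p)=(u_0^{\pm1}p,\tilde p),\qquad S^{\pm1}(p,\tilde p)=\big(u_1^{\pm1}p,\ \tilde p+(1-u_1^{\pm1})p\big).$$
Applying $R^k$, $S$, $R^{-k}$ and $S^{-1}$ in this order sends $(1,\tilde p)$ to $(1,\tilde p+p_k)$, where $p_k=(1-u_1)(u_0^k-1)$. Thus $G+jh_{p_k}$ is an analytic continuation of $G$ for all integers $j,k\ge1$.

*Step 3: conclusion.* If the density has a closed form, so does $G$. Take $P$ as in Lemma 2.1. The equation persists under continuation, so $P[G+jh_{p_k}]=0$ for all $j\geq1$. The left side is a polynomial in $j$, and its linear coefficient gives $P'[G]h_{p_k}=0$.

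Since $F$ is not constant, $p_1,p_2,\dots$ are linearly independent. By Step 1, so are the $h_{p_k}$. This contradicts Lemma 2.1. ∎

**Corollary 3.1.** *The density of $M_{\theta a}$ has a closed form if and only if $\theta a$ is an integer.*

*Proof.* Theorem 3.1 applies to $F_a$. Conversely, if $\kappa=\theta a$ is an integer, then (2.3) is an iterated indefinite integral of a constant multiple of $\sin(\pi\kappa F_a)g$. Splitting the integral that defines $g$ at $y=t$ gives
$$g(t)=\exp\big(-\theta\big[\tfrac12\log^2t+a\log t-\tfrac{\pi^2}3+Li_2(t)+Li_2(q/t)\big]\big),$$
which has a closed form. ∎

## 4 A general criterion

We now study densities through their moment generating functions. Fix real numbers $c_0<r<s<c_1$. Let $\Omega=\{c_0<\operatorname{Re}t<c_1\}$, and let $\Omega^+$ be its upper half.

Call a function $\chi$ *tame* if $\chi^{(l)}(t)=O(|t|^{-l})$ as $|\operatorname{Im}t|\to\infty$, for every $l\ge0$, uniformly on closed substrips of $\Omega$. Products of tame functions are tame. By Cauchy's estimates, a holomorphic function is tame in each of the following cases:

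- it is holomorphic and bounded for large $|t|$ in sectors around the imaginary axis;
- it decays in $\Omega$ faster than any power.

**Theorem 4.1.** *Let $f\ge0$ be a function on $\mathbb R$ that is analytic and not identically zero on $(0,\infty)$. Let $m(t)=\int e^{tx}f(x)dx$ converge for $c_0<\operatorname{Re}t<s$. Suppose that there are functions $w$ and $m_k$, $k\in\mathbb Z$, with the following properties.*

(i) *$w$ is holomorphic and zero-free on $\Omega\setminus(c_0,r]$, and $w'/w$ extends meromorphically to $\Omega$ with a single pole, at $r$. This pole is multiple or has a nonreal residue.*

(ii) *Each $m_k$ is holomorphic on $\Omega\setminus[s,c_1)$, and $m_0$ extends $m$. The continuation of $m_k$ upward across $(s,c_1)$ is $wm_{k+1}$.*

(iii) *$w$, $1/w$ and all the $m_k$ are tame.*

*Then $f$ has no closed form on $(0,\infty)$.*

The function $m$ is regular at $r$, but each turn around $s$ creates a new singularity there. We shall show that each of these gives a new solution of one fixed linear differential equation.

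### 4.1 Loop integrals

Let $\mathscr E$ be the span of the functions $w^jm_k$ on $\Omega^+$, for $j,k\in\mathbb Z$. Let $R$ and $S$ now denote continuation from $\Omega^+$ along small counterclockwise loops around $r$ and $s$. By (i) and (ii), there is a constant $\varrho\ne0$ such that
$$R(w^jm_k)=\varrho^jw^jm_k,\qquad S(w^jm_k)=w^{j+1}m_{k+1}.\tag{4.1}$$
Both maps are linear bijections of $\mathscr E$.

For a path $\gamma$ in $\Omega\setminus\{r,s\}$ with vertical ends, and real $x\ne0$, we interpret
$$\int_\gamma e^{-xt}\chi\,dt\quad\text{as}\quad x^{-l}\int_\gamma e^{-xt}\chi^{(l)}dt,\qquad l\ge2.$$
By tameness this converges, does not depend on $l$, is smooth in $x$, and is unchanged by deformation of $\gamma$.

Let $I_0=(c_0,r)$, $I_1=(r,s)$ and $I_2=(s,c_1)$. For $\chi\in\mathscr E$, continued downward through $I_j$, put
$$V_j\chi(x)=\frac1{2\pi i}\int_{p-i\infty}^{p+i\infty}e^{-xt}\chi(t)\,dt,\qquad p\in I_j.$$
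For every $p\in I_j$, this function and its derivatives are $O(e^{-px})$ as $x\to\pm\infty$.

For $b\in\{r,s\}$, put
$$J_b^\pm\chi(x)=\frac1{2\pi i}\int_{\gamma_b^\pm}e^{-x(t-b)}\chi(t)\,dt.$$
The loop $\gamma_b^\pm$ comes vertically from $b\pm i\infty$, circles $b$ counterclockwise at a small radius $\epsilon$, and returns. On $\gamma_b^+$ we start with the branch $\chi$. On $\gamma_b^-$ we use the branch that equals $\chi$ on the upper half of the circle. Stretching the loops into pairs of vertical lines gives
$$\begin{aligned}J_r^+\chi&=e^{rx}(V_1R\chi-V_0\chi),&\qquad J_r^-\chi&=e^{rx}(V_1\chi-V_0\chi),\\ J_s^+\chi&=e^{sx}(V_2S\chi-V_1\chi),& J_s^-\chi&=e^{sx}(V_2\chi-V_1\chi).\end{aligned}\tag{4.2}$$

Write $g\approx_\pm h$ if $g-h$ and all its derivatives decay exponentially as $x\to\pm\infty$. By (4.2),
$$J_b^+\chi\approx_+J_b^-\chi,\qquad J_r^+\chi\approx_-J_r^-R\chi,\qquad J_s^+\chi\approx_-J_s^-S\chi.\tag{4.3}$$

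Let $\mathscr A^\pm$ consist of the functions $g$ holomorphic on $\{\pm\operatorname{Im}x<0\}$ with the following property. Each derivative $g^{(l)}$ extends continuously to $\mathbb R\setminus\{0\}$, and there is $N_l$ such that
$$|g^{(l)}(x)|\le C_{l,\epsilon}|x|^{-N_l}e^{\epsilon|x|}\qquad\text{for every }\epsilon>0.$$
These are algebras that contain the polynomials and are closed under differentiation. We have $J_b^\pm\chi\in\mathscr A^\pm$, because $|e^{-x(t-b)}|\le e^{\epsilon|x|}$ on $\gamma_b^\pm$ for $x$ in this half-plane, and the radius $\epsilon$ is arbitrary.

**Lemma 4.1.** *If $g\in\mathscr A^\pm$ decays exponentially at one end of the real axis, then $g=0$.*

*Proof.* We use Carlson's theorem (Titchmarsh 1939, §5.8). It states that a function which is continuous on a closed half-plane, holomorphic and of exponential type inside, and exponentially decaying at both ends of the boundary line, vanishes identically. If $g=O(e^{-\eta x})$ at $+\infty$, apply it to $x^{N_0+1}e^{\eta x/2}g(x)$. The other end is symmetric. ∎

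**Lemma 4.2.** *Let $Q$ be a polynomial in $x$, two functions and their derivatives. For $\psi,\chi\in\mathscr E$, the following identities are equivalent:*
$$Q[J_s^+\psi,J_r^+\chi]=0,\qquad Q[J_s^-S\psi,J_r^-R\chi]=0,\qquad Q[J_s^+S\psi,J_r^+R\chi]=0.$$

*Proof.* Each left side lies in $\mathscr A^+$ or $\mathscr A^-$. By (4.3), the first two differ by an exponentially small function at $-\infty$, and the last two differ by one at $+\infty$. Apply Lemma 4.1. ∎

**Lemma 4.3.** *If $J_r^+\chi=0$, then $\chi$ extends holomorphically to a neighbourhood of $r$.*

*Proof.* Taking $x=-iy$ gives $\int_{\gamma_r^+}e^{iyt}\chi''(t)dt=0$ for $y>0$. Multiply by $e^{-iy\zeta}$, where $\operatorname{Im}\zeta<-\epsilon$, and integrate over $y>0$. This yields
$$\int_{\gamma_r^+}\frac{\chi''(t)}{t-\zeta}\,dt=0,$$
and by continuation the same holds for all $\zeta$ outside the loop. Let $\gamma'$ be the loop with a larger radius $\epsilon'$. On the slit annulus between the two circles, Cauchy's formula now gives
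$$\chi''(\zeta)=\frac1{2\pi i}\int_{\gamma'}\frac{\chi''(t)}{t-\zeta}\,dt.$$
The right side is holomorphic for $|\zeta-r|<\epsilon'$. Integrate twice. ∎

### 4.2 Proof of Theorem 4.1

Suppose that $f$ has a closed form. Then so does $-e^{sx}f$. Fourier inversion, applied to $m''$, gives $f=V_1m_0$ on $(0,\infty)$. By (4.2),
$$-e^{sx}f\approx_+g:=J_s^+m_0.$$
By Lemma 4.1, $g$ satisfies every algebraic differential equation that $-e^{sx}f$ does. Choose $P$ for $g$ as in Lemma 2.1. With $d=s-r$, define
$$Q[y,z]=e^{-dx}P'[y](e^{dx}z)=\sum_j(\partial_jP)[y]\,(D+d)^jz.$$

Fix $k\ge0$, and put $\psi=S^km_0$ and $\chi=R^{-1}(S-1)\psi$. By Lemma 4.2,
$$P[J_s^+\psi]=P[J_s^-S\psi]=0.$$
On the negative real axis, (4.2) gives
$$J_s^+\psi-J_s^-S\psi=e^{dx}h,\qquad h=e^{rx}V_1R\chi\approx_-J_r^+\chi.$$
Expand $P[J_s^+\psi-e^{dx}h]=0$ by Taylor's formula and divide by $e^{dx}$. The terms of degree at least two in $h$ retain a factor $e^{dx}$, and all other factors grow subexponentially. Hence $Q[J_s^+\psi,J_r^+\chi]$ decays exponentially at $-\infty$. By Lemma 4.1 it vanishes.

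Now use Lemma 4.2 backwards $k$ times. We obtain
$$Q[g,J_r^+\chi_k]=0,\qquad \chi_k=R^{-k-1}\big(w^{k+1}m_{k+1}-w^km_k\big).$$
So every $e^{dx}J_r^+\chi_k$, $k\ge0$, lies in the finite-dimensional kernel of $P'[g]$. By Lemma 4.3, some combination $\sum_{k\le N}\alpha_k\chi_k$ with $\alpha_N\ne0$ is holomorphic at $r$.

By (4.1), this combination is a polynomial in $w$ whose coefficients are holomorphic at $r$. The coefficient of $w^{N+1}$ is a nonzero multiple of $m_{N+1}$, which is not identically zero by (ii). Thus $w$ is algebraic over the meromorphic germs at $r$, and it has a convergent Puiseux expansion there. Then $(t-r)w'/w$ tends to a rational number as $t\to r$. This contradicts (i). ∎

## 5 Laws for the OU-Γ model

By (2.1), the transition density is a translate of the density of $Y$. The density of $\lambda\tau_1$ given $v(0)$ is a translate of that of $Z(a)-Y$. We first record single-integral formulae, obtained by the usual inversion along a cut; compare Bondesson (1992).

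**Proposition 5.1.** *In the stationary OU-Γ model, $v(0)$, $Y$, $Z(a)-Y$ and $\tau_1$ have analytic densities on $(0,\infty)$. The density of $v(0)$ is*
$$f_v(x)=\frac1\pi\int_1^\infty e^{-xt}\sin(\pi\theta\log t)\,e^{\theta[\pi^2/3-\frac12\log^2t-Li_2(1/t)]}\,dt.\tag{5.1}$$
*With $c=e^a-1$, the density of $\lambda\tau_1$ is $c^{-1}e^{-\theta Li_2(-c)}e^{-x}f_v(x/c)$.*

*Proof.* By Section 2.1, the moment generating function $m$ of each of the first three variables is bounded and holomorphic off a half-line $[s,\infty)$. Hence $m''$ is integrable on a vertical line $\operatorname{Re}t=p<s$, and there is a density $f$ on $(0,\infty)$ with
$$x^2f(x)=\frac1{2\pi i}\int_{p-i\infty}^{p+i\infty}e^{-xt}m''(t)\,dt.$$
Rotate the two half-lines to the right, integrate by parts twice, and collapse them onto the cut. This gives
$$f(x)=\frac1\pi\int_s^\infty e^{-xt}\operatorname{Im}m(t+i0)\,dt,$$
which is analytic for $x>0$. Formula (5.1) follows from
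$$Li_2(t+i0)=\tfrac{\pi^2}3-\tfrac12\log^2t-Li_2(1/t)+i\pi\log t,\qquad t>1.$$
Finally, (2.1) and Proposition 2.1(i) give $\mathbb Ee^{t\lambda\tau_1}=e^{-\theta Li_2(-c)}\,\mathbb Ee^{c(t-1)v(0)}$. ∎

The remaining integral cannot be removed.

**Theorem 5.1.** *For all $\theta,a>0$, none of the four densities in Proposition 5.1 has a closed form.*

*Proof.* We apply Theorem 4.1 with $m_k=m$ for all $k$. For $v(0)$ and $Y$, take
$$(c_0,r,s,c_1)=(-1,\,0,\,1,\,1/q),\qquad w(t)=t^{-2\pi i\theta}.$$
For $Z(a)-Y$, take
$$(c_0,r,s,c_1)=\big(0,\,1,\,1/(1-q),\,2/(1-q)\big),\qquad w=w_*.$$
In each case $w'/w$ has residue $-2\pi i\theta$ at $r$, which gives (i). Condition (ii) follows from (2.2) and Proposition 2.1. Condition (iii) holds because $m$ and $w^{\pm1}$ are bounded in the upper and lower half-planes. The result for $\tau_1$ follows from that for $v(0)$, by Proposition 5.1. ∎

**Remark 2.** Proposition 3.2 of James (2006) represents the stationary $v(0)$ as a Gamma variable times an independent factor $W$. This cannot hold: $\mathbb E(1+\omega W)^{-\theta}$ is bounded below by a positive multiple of $\omega^{-\theta}$ for large $\omega$, whereas $e^{\theta Li_2(-\omega)}$ decays faster than any power. We make no use of that representation. The factorization of the pair (1.2) is unaffected.

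## 6 Likelihoods for the OU-Γ and Γ-OU models

**Theorem 6.1.** *Consider the OU-Γ or the Γ-OU model, with any parameter values, and with $v(0)$ either stationary or a positive constant. Fix $n\ge1$ and $X_1,\dots,X_{n-1}$. In the Γ-OU case, suppose that $A_1,\dots,A_{n-1}\ne0$. Then $X_n\mapsto\mathscr L(\mathbf X)$ is analytic on each side of $\mu\Delta$ and has no closed form on either side.*

The earlier returns enter through the unnormalized filter transform
$$\Psi(z)=\mathbb E\Big[e^{zv_{n-1}}\prod_{j<n}\phi(A_j,\tau_j)\Big],\qquad\operatorname{Re}z<1.$$
We shall use three integrability facts.

- In both models, $\mathbb Ee^{zv_j}<\infty$ for real $z<1$.
- For OU-Γ, each $v_j$ and $\tau_j$ is at least a positive constant times $v(0)$, and so has negative moments of all orders.
- For Γ-OU, the factors $\phi(A_j,\tau_j)$ with $j<n$ are bounded, because $A_j\neq0$.

With Hölder's inequality, these show that $\Psi$ is finite. The point of the next subsection is that no branch of $\Psi$ reached by circling $1$ is singular in $(0,1)$. The past therefore cannot cancel the singularity created by the last period.

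### 6.1 Continuation of the filter transform

Fix $b\in(1,1/q)$, and let $\mathscr U=\{\operatorname{Re}z<b\}\setminus\big((-\infty,0]\cup[1,b)\big)$.

**Proposition 6.1.** *There are holomorphic functions $\Psi_k$ on $\mathscr U$, $k\in\mathbb Z$, such that $\Psi_0$ agrees with $\Psi$ where $\operatorname{Re}z<1$, and the continuation of $\Psi_k$ upward across $(1,b)$ is $\Psi_{k+1}$. Moreover:*

(i) *for OU-Γ, $\Psi_k(z)=O(|\operatorname{Re}z|^{-N})$ as $\operatorname{Re}z\to-\infty$, for every $N$, uniformly in $\operatorname{Im}z$;*

(ii) *for Γ-OU, $\Psi_k$ extends to a bounded holomorphic function on $\{\operatorname{Re}z<0\}$.*

*Proof.* For $n=1$, the function $\Psi(z)$ is $e^{zv(0)}$, $e^{\theta Li_2(z)}$ or $(1-z)^{-\nu}$. We take $\Psi_k=\Psi$, $z^{-2\pi ik\theta}\Psi$ or $e^{-2\pi ik\nu}\Psi$ respectively.

Let $n\ge2$. As in James (2006, Section 4), we use the Fourier representation
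$$\phi(A,\tau)=\frac1{2\pi}\int e^{iy|A|}e^{-\omega\lambda\tau}dy,\qquad\omega=\frac{y^2+\beta^2}{2\lambda},$$
but only for period $n-1$. Put $V=v_{n-2}$ and $W=\prod_{j\le n-2}\phi(A_j,\tau_j)$. By (2.1) and Fubini's theorem, $\Psi$ is the case $k=0$ of
$$\Psi_k(z)=\frac1{2\pi}\int e^{iy|A_{n-1}|}\,\sigma^ke^{\Lambda(-\omega,z)}\,\mathbb E\big[We^{(qz-(1-q)\omega)V}\big]\,dy.\tag{6.1}$$
The path of integration and the factor $\sigma$ are specified below. The expectation is holomorphic for $\operatorname{Re}z<b$, since $qb<1$.

*The OU-Γ case.* Integrate over real $y$, and put $\zeta=(z+\omega)/(1+\omega)$. The map $z\mapsto\zeta$ sends $\mathscr U$, the interval $(1,b)$ and the upper and lower half-planes into themselves. From the definition of $\Lambda$,
$$e^{\Lambda(-\omega,z)}=(1+\omega)^{-\theta a}e^{\Lambda(0,\zeta)}.$$
By Proposition 2.1 and (2.2), this is bounded uniformly in $\omega$ and $z$, and continuing it upward across $(1,b)$ multiplies it by $\sigma=\zeta^{-2\pi i\theta}$. Also $|\sigma^{\pm1}|\le e^{2\pi^2\theta}$. The integral (6.1) is therefore dominated by a constant times
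$$\int\mathbb E\big[We^{(q\operatorname{Re}z-(1-q)\omega)V}\big]dy\le C\,\mathbb E\big[WV^{-1/2}e^{qV\operatorname{Re}z}\big].$$
This is finite for $\operatorname{Re}z\le b$. It is $O(|\operatorname{Re}z|^{-N})$ as $\operatorname{Re}z\to-\infty$, because $\mathbb E[WV^{-N-1/2}]<\infty$.

*The Γ-OU case.* Before taking expectations, deform the $y$-axis to the rays $\arg y=7\pi/8$ and $\arg y=\pi/8$. On this path $e^{iy|A_{n-1}|}$ is integrable and $\operatorname{Re}\omega\ge0$, so the expectation in (6.1) is bounded.

Put $\ell_1=1-z$ and $\ell_q=q\ell_1+(1-q)(1+\omega)$, so that $\operatorname{Re}\ell_q\ge1-qb>0$. By Proposition 2.1(ii),
$$\Lambda(-\omega,z)=\frac\nu{1+\omega}\,[a+\log\ell_q-\log\ell_1]-\nu a.$$
For $|z-1|\ge\delta$, both $|\ell_q/\ell_1|$ and $|\ell_1/\ell_q|$ are at most $C_\delta|1+\omega|$. Hence $\Lambda(-\omega,z)$ is bounded there, uniformly in $\omega$. It is holomorphic on $\{\operatorname{Re}z<b\}\setminus[1,b)$. Continuing it upward across $(1,b)$ multiplies $e^\Lambda$ by $\sigma=e^{-2\pi i\nu/(1+\omega)}$, which does not depend on $z$ and satisfies $|\sigma^{\pm1}|\leq e^{2\pi\nu}$.

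In both cases the domination is uniform on small discs centred in $(1,b)$. We may therefore continue under the integral sign, which gives all the assertions. ∎

### 6.2 Proof of Theorem 6.1

Up to an exponential factor, the likelihood is the value at $x=A_n$ of the positive even function
$$f(x)=\mathbb E\Big[\phi(x,\tau_n)\prod_{j<n}\phi(A_j,\tau_j)\Big].$$
It is analytic for $|\arg x|<\pi/4$, since $|\phi(x,\tau)|\le(\operatorname{Re}x^2)^{-1/2}$ there. By (2.1),
$$\int e^{\xi x}f(x)dx=e^{\Lambda(t,0)}\,\Psi((1-q)t),\qquad t=t(\xi)=\frac{\xi^2-\beta^2}{2\lambda}.$$

Let $c_0<r<s<c_1$ be the nonnegative values of $\xi$ at which $t(\xi)$ equals $0$, $1$, $1/(1-q)$ and $b/(1-q)$ respectively. The integral above converges for $|\operatorname{Re}\xi|<s$. On the strip $\Omega$, the map $t(\xi)$ is conformal, preserves the sign of the imaginary part, and satisfies $\operatorname{Re}t<b/(1-q)$. So $(1-q)t(\xi)\in\mathscr U$ for $\xi\in\Omega\setminus[s,c_1)$. Set
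$$m_k(\xi)=e^{\Lambda(t,0)}\,\Psi_k((1-q)t),\qquad w(\xi)=w_*(t).$$
We check the three conditions of Theorem 4.1.

(i) The only pole of $w'/w$ in $\Omega$ is at $r$. It is simple with residue $-2\pi i\theta$ for OU-Γ, and double for Γ-OU.

(ii) This follows from Propositions 2.1(iii) and 6.1.

(iii) The functions $w^{\pm1}$ are holomorphic at infinity, and hence tame. In narrow sectors around the imaginary axis we have $\operatorname{Re}t<0$. There $e^{\Lambda(t,0)}$ is holomorphic and bounded, and for Γ-OU so is $\Psi_k((1-q)t)$. For OU-Γ, the function $\Psi_k((1-q)t)$ decays in $\Omega$ faster than any power, because $\operatorname{Re}t\le C-(\operatorname{Im}\xi)^2/(2\lambda)$. Thus each $m_k$ is tame.

Hence $f$ has no closed form on $(0,\infty)$. Since $f$ is even, it has none on $(-\infty,0)$. ∎

### 6.3 Option pricing

**Corollary 6.1.** *Suppose that under the pricing measure the log price follows the OU-Γ or Γ-OU model of Section 1, with given $x^*(0)$ and $v(0)>0$. For any maturity $\Delta>0$, the price of a European put has no closed form as a function of the strike, on any interval of positive strikes.*

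*Proof.* The second derivative of the price at strike $k$ is a positive constant times $k^{-1}\mathscr L(\log k-x^*(0))$, where $\mathscr L$ is the likelihood for $n=1$. Apply Theorem 6.1. ∎

## 7 Examples

### 7.1 Superpositions and OU-FGGC models

Adding an independent component with a lighter tail does not restore a closed form.

**Proposition 7.1.** *Let $(\tau_j')$ be a nonnegative random vector, independent of $(B,Z,v(0))$, with $\mathbb Ee^{t'\lambda\tau_n'}<\infty$ for some $t'>1/(1-q)$. Then Theorem 6.1 remains true when each $\tau_j$ in (1.1) is replaced by $\tau_j+\tau_j'$.*

*Proof.* Choose $b\le(1-q)t'$. In the definition of $\Psi$, replace $\tau_j$ by $\tau_j+\tau_j'$ and $v_{n-1}$ by $v_{n-1}+\lambda\tau_n'/(1-q)$. For $n=1$ this multiplies $\Psi$ by a bounded holomorphic function on $\{\operatorname{Re}z<b\}$.

For $n\ge2$, the expectation in (6.1) acquires the factor
$$\exp\big(z\lambda\tau_n'/(1-q)-\omega\lambda\tau_{n-1}'\big).$$
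This is holomorphic in $z$, and its modulus is at most $e^{t'\lambda\tau_n'}$, which is integrable and independent of $(v(0),V)$. We still have $W\le Cv(0)^{-(n-2)/2}$, and $W$ is still bounded in the Γ-OU case. The proofs in Section 6 now apply without change. ∎

This covers finite stationary superpositions of independent OU-Γ and Γ-OU components, whenever one integrated component has a strictly smaller exponential tail rate than all the others. In particular it covers the stationary OU-FGGC models of James (2006) whose mixing measure $H$ has finite support. There $Z$ is a sum of independent Gamma processes with distinct scales, and we single out the one with the largest scale.

### 7.2 OU-Stable

Theorem 6.1 does not extend to every subordinator. If $Z$ is stable with index $1/2$ and $v$ is stationary, then $\tau_1$ is also stable with index $1/2$. For $\beta=0$, a single return is then Cauchy, and its density is rational.

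### 7.3 Uniform and Arcsine base measures

For $H$ uniform on $[0,1]$, formula (3.1) gives
$$g(t)=e^\kappa t^{-\kappa t}(1-t)^{-\kappa(1-t)}.$$
The elementary density at $\kappa=1$ appears in Diaconis and Kemperman (1996). By Theorem 3.1 and the argument of Corollary 3.1, a closed form exists exactly when $\kappa$ is an integer.

For the Arcsine law, Cifarelli and Melilli (2000) show that $M_{\kappa H}$ is $\mathrm{Beta}(\kappa+\frac12,\kappa+\frac12)$ for every $\kappa>0$. Here $F$ is analytic on the open interval but not at its endpoints. The endpoint hypothesis in Theorem 3.1 therefore cannot be dropped.
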